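\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amssymb,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Dd}{\mathbb D}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Tc}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumption A}

\title[Spectral concentration on domains with a stable diameter]{Spectral concentration on domains with a stable diameter and the varying masks algorithm}
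\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compute the leading eigenpairs of the spectral concentration operator $\Kc_R$ in dimension $d\ge2$, when the space and Fourier domains are dilated by a large factor $R$. We work under a geometric assumption which holds, for instance, for a ball and a generic smooth centrally symmetric convex body. After normalization, $(1-\Kc_R)^{-1}$ converges in norm to a concentration operator with Gaussian masks in $d-1$ variables, determined by the curvatures at the ends of one diameter. For each fixed $n$, this gives the asymptotics of $1-\lambda_n$ with its exact constant, and Hermite limits for the eigenspaces. When the limiting eigenvalues are simple, as they always are in the plane, we deduce that the continuous varying masks algorithm converges as its stopping scales grow, uniformly in the size of the target domains. This conclusion fails for a non-square rectangle and a disc.
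\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega_S,\Omega_F\subset\R^d$ be bounded open sets and let $R>0$. The spectral concentration problem of Slepian, Landau and Pollak \cite{SP} asks which functions supported in $R\Omega_S$ have their Fourier transform best concentrated in $R\Omega_F$. The answer is given by the eigenpairs $(\lambda_n(R),\psi_n(R))_{n\ge1}$ of
\[
\Kc_R=\Mc_S\Mc_F\Mc_S,\qquad \Mc_S=\one_{R\Omega_S}(x),\qquad \Mc_F=\one_{R\Omega_F}(-i\nabla),
\]
ordered so that $1>\lambda_1\ge\lambda_2\ge\cdots$. For $\Omega_S=\Omega_F=(-1,1)$, Fuchs \cite{Fuchs} proved that
\begin{equation}\label{fuchs}
1-\lambda_1(R)\sim\eps_R:=4\sqrt\pi\,R\,e^{-2R^2},\qquad R\to\infty,
\end{equation}
and that each further eigenvalue costs a factor of order $R^2$. The eigenfunctions tend to Hermite functions \cite{S65}, and there are similar formulas for two balls \cite{S64}. These results rest on a commuting differential operator.

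For other shapes, much is known about the number of eigenvalues above a threshold: see Sobolev \cite{Sob}, Marceca, Romero and Speckbacher \cite{MRS}, and Kulikov and Dam Larsen \cite{KL}. In the related setting of Toeplitz operators on projective manifolds, Finski \cite{Fin} found the exponential rate of the extreme eigenvalue. Such results do not separate the leading eigenvalues from one another. To our knowledge, no analogue of \eqref{fuchs} has been published beyond intervals, balls, their products and linear changes of variables.

The question has a practical side, since the leading eigenvalues are numerically indistinguishable and standard solvers return arbitrary mixtures of eigenvectors. Faou and Le H\'enaff \cite{FLH} observed that the first eigenvectors hardly change when both domains are shrunk by the same factor. Their \emph{varying masks algorithm} computes them on the smaller domains. They left its analysis open, together with their hypothesis that eigenvalues do not cross as the masks vary. The same paper studies two other models, quadratic domains and Gaussian masks. We shall see that these two models govern a large class of shapes.

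This paper has three goals.
\begin{itemize}
\item Under Assumption A below, we prove that $\eps_R(1-\Kc_R)^{-1}$ converges in norm to an explicit operator (Theorem \ref{main}). For example, let $\Omega_F$ be the unit disc. Let $\Omega_S$ be a centrally symmetric $C^2$ convex domain containing it, whose boundary touches the unit circle only at $(\pm1,0)$, with curvature $a\in(0,1)$. Then for each fixed $n$, with suitable phases,
\begin{equation}\label{plane}
1-\lambda_n(R)\sim\eps_R\Big(\frac{1+\sqrt a}{1-\sqrt a}\Big)^{n-\frac12},
\qquad
\psi_n(R)\xrightarrow{L^2} a^{\frac18}\varphi_0(x_1)\varphi_{n-1}(a^{\frac14}x_2),
\end{equation}
where the $\varphi_n$ are the Hermite functions. Unlike in dimension one, all the numbers $1-\lambda_n$ have the same order. None of the limits oscillates along the shortest diameter.
\item Under the same assumption, and for simple limiting eigenvalues, we prove that the continuous varying masks algorithm converges as its stopping scales grow (Theorem \ref{algo}). Yet eigenvalues always cross if both domains are centrally symmetric (Proposition \ref{cross}).
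\item We show by two examples that neither the positive curvature nor the global part of the assumption can be omitted.
\end{itemize}

The proof reduces the problem to an extremal problem in a vector-valued Hardy space, in the spirit of the work of Szeg\H o and Widom on extremal polynomials \cite{Widom}. Each domain forces divisibility by a Gaussian inner function, and a splitting identity gives their least common multiple. Our quasi-modes are Gaussian beams along a stable orbit, as in \cite{Ralston}. We make them exactly band-limited with phases modelled on the complex source points of \cite{Des}.

\subsection{Notations}
Throughout, $d\ge2$ and $c=R^2$. We write $x=(x_1,x')$ and call $\pm e_1$ the \emph{poles}. The \emph{spectrum} of a function is the support of its Fourier transform. We set $\Hc=L^2(\R^{d-1})$, with variable $X=(X_2,\dots,X_d)$ and $D=-i\nabla_X$. The normalized Hermite functions are $\varphi_n$, with $\varphi_0(t)=\pi^{-1/4}e^{-t^2/2}$, and $\varphi_\alpha\in\Hc$ are their tensor products.

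The Hardy space $H^2$ of $\Hc$-valued functions on the unit disc $\Dd$ is viewed as a closed subspace of $L^2(\T;\Hc)$, the circle having measure one. The theorems of Smirnov and Privalov used below can be found in \cite{Koosis}. Symmetric matrices are ordered as quadratic forms. The dot product on $\C^d$ is bilinear, and constants $C$ do not depend on $R$.

\section{The limiting concentration problem}

For a positive definite matrix $a$ of size $d-1$, consider the quadratic domain
\[
E(a)=\{x\in\R^d: x_1^2+x'\cdot ax'<1\}.
\]
We say that $\Omega$ has \emph{curvature $a$ at the poles} if, for every small $\delta>0$, the poles have a neighborhood $U$ such that
\[
E(a+\delta I)\cap U\subset\Omega\cap U\subset E(a-\delta I).
\]
For a $C^2$ boundary, $a$ is the second fundamental form at both poles.

\begin{assumption}
There are positive definite matrices $a,b,a_0,b_0$ and $\delta_0>0$ such that:
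\begin{enumerate}[label=\emph{\alph*)}]
\item $\Omega_S$ and $\Omega_F$ have curvatures $a$ and $b$ at the poles;
\item both domains are contained in $E(\delta_0I)$;
\item $E(a_0)\subset\Omega_S$, $E(b_0)\subset\Omega_F$ and $a_0<b_0^{-1}$.
\end{enumerate}
\end{assumption}

No convexity, symmetry or smoothness is required away from the poles. Since $a\le a_0<b_0^{-1}\le b^{-1}$, the eigenvalues $\kappa_2^2,\dots,\kappa_d^2$ of $ab$ lie in $(0,1)$. For $b=I$, this is the classical stability condition for the billiard orbit joining the poles in $\Omega_S$.

Write $b^{1/2}ab^{1/2}=O\kappa^2O^T$, with $O$ orthogonal and $\kappa=\operatorname{diag}(\kappa_j)>0$, and let $L=b^{1/2}O\kappa^{-1/2}$. The change of variables $x'\mapsto L^{-1}x'$, $\xi'\mapsto L^T\xi'$ conjugates $\Kc_R$ by a unitary operator independent of $R$, and preserves Assumption A. In these \emph{normal coordinates}, $a=b=\kappa$. For $\alpha\in\mathbb N_0^{d-1}$ we define
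\[
\mu_\alpha=\prod_{j=2}^d\Big(\frac{1-\kappa_j}{1+\kappa_j}\Big)^{\alpha_j+\frac12},\qquad
\Psi_\alpha=\varphi_0\otimes\varphi_\alpha,\qquad
\Gc=\sum_\alpha\mu_\alpha(\,\cdot\,,\Psi_\alpha)\Psi_\alpha .
\]
Let $\nu_1\ge\nu_2\ge\cdots$ be the numbers $\mu_\alpha$ in decreasing order.

\begin{theorem}\label{main}
Under Assumption A and in normal coordinates,
\[
\lim_{R\to\infty}\big\|\eps_R(1-\Kc_R)^{-1}-\Gc\big\|_{L^2\to L^2}=0 .
\]
In particular, for each fixed $n$,
\[
1-\lambda_n(R)\sim\frac{4\sqrt\pi\,R\,e^{-2R^2}}{\nu_n},
\]
and the orthogonal projector onto $\operatorname{Span}\{\psi_m(R):\nu_m=\nu_n\}$ converges in norm to the orthogonal projector onto $\operatorname{Span}\{\Psi_\alpha:\mu_\alpha=\nu_n\}$.
\end{theorem}

\begin{proof}
Let $\Gc_R=\eps_R\Mc_F(1-\Mc_F\Mc_S\Mc_F)^{-1}\Mc_F$. The image of the closed unit ball of $L^2$ under $\Gc_R^{1/2}$ is the set of band-limited functions with small leakage,
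\[
\Ec_R=\Big\{g=\Mc_Fg:\ \int_{\R^d\setminus R\Omega_S}|g|^2\le\eps_R\Big\}.
\]
Let $\Ec$ be the image of the same ball under $\Gc^{1/2}$. It is compact, so Propositions \ref{upper} and \ref{lower} below show that $\Ec_R\to\Ec$ in the Hausdorff distance. The support functions $u\mapsto\|\Gc_R^{1/2}u\|$ therefore converge to $\|\Gc^{1/2}u\|$ uniformly on the unit sphere. Hence $\|\Gc_R-\Gc\|\to0$. Now
\[
\eps_R(1-\Kc_R)^{-1}=\eps_R+\Mc_S\Gc_R\Mc_S .
\]
As $\Mc_S\to1$ strongly and $\Gc$ is compact, the right-hand side tends to $\Gc$ in norm. The other statements follow from the min-max principle and the continuity of the spectral projectors of isolated eigenvalues.
\end{proof}

\begin{corollary}\label{ball}
Let $\Omega_F$ be the unit ball, and let $\Omega_S\supset\Omega_F$ be bounded, convex and centrally symmetric. Suppose that $\partial\Omega_S$ meets the unit sphere only at the poles and is $C^2$ near them, with principal curvatures $a_j\in(0,1)$ at the poles. Then Theorem \ref{main} applies with $\kappa_j=\sqrt{a_j}$, which gives \eqref{plane} when $d=2$.

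Up to rotations and dilations, this hypothesis is open and dense among centrally symmetric convex bodies with $C^2$ boundary of positive curvature.
\end{corollary}

\begin{proof}
Point a) holds with $b=I$. By convexity and positive curvature, $\overline{\Omega_S}$ meets $\{|x_1|\ge1\}$ only at the poles. For small $\delta$ we then have $E((1-\delta)I)\subset\Omega_S\subset E(\delta I)$: this follows from a) near the poles and from compactness elsewhere. Thus b) and c) hold, with $b_0=I$.

For a body of positive curvature, the hypothesis says that $|x|$ has exactly two minimum points on the boundary, both nondegenerate. This is an open condition. It is achieved by an arbitrarily small stretching of the directions orthogonal to a shortest diameter.
\end{proof}

\begin{remark}
By \cite[Theorem 2]{FLH}, or by Lemma \ref{split} below, $\Gc$ acts in the variable $x'$ as the concentration operator with Gaussian masks
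\[
m_S=\exp\Big(-\frac12\sum_j\kappa_jx_j^2\Big),\qquad
\widehat{m_F}=\exp\Big(-\frac12\sum_j\frac{\kappa_j}{1-\kappa_j^2}\,\xi_j^2\Big).
\]
\end{remark}

We use normal coordinates in Sections \ref{s3}--\ref{s6}.

\section{A splitting identity}\label{s3}

For $\Re w\ge0$, $w\ne0$, define on $\Hc$
\[
\Ac(w)=e^{-X\cdot\kappa X/(2w)},\qquad \Bc(w)=e^{-wD\cdot\kappa D/2}.
\]
These contractions are strongly continuous in $w$, holomorphic for $\Re w>0$ and unitary for $\Re w=0$. Let $\Dc$ be the unitary dilation
\[
(\Dc\gamma)(X)=\det(I-\kappa^2)^{1/4}\,\gamma\big((I-\kappa^2)^{1/2}X\big).
\]
The next identity is a relation in the oscillator semigroup \cite{Howe}.

\begin{lemma}\label{split}
We have
\[
\Tc(w):=\Ac(w)\Dc\Bc(w)=\Bc(w)\Dc^{-1}\Ac(w),
\qquad \Tc(1)\varphi_\alpha=\mu_\alpha^{1/2}\varphi_\alpha .
\]
\end{lemma}

\begin{proof}
By tensorization we may take $X\in\R$. For $w,\sigma>0$ and $\beta\in\C$,
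\[
\Bc(w)e^{-\sigma X^2/2+\beta X}=(1+\kappa\sigma w)^{-1/2}\exp\frac{-\sigma X^2+2\beta X+\kappa w\beta^2}{2(1+\kappa\sigma w)} .
\]
It follows that both products send $e^{-\sigma X^2/2+\beta X}$ to
\begin{equation}\label{gauss}
\frac{(1-\kappa^2)^{1/4}}{(1+\kappa\sigma w)^{1/2}}
\exp\frac{-(\sigma+\kappa/w)X^2+2\sqrt{1-\kappa^2}\,\beta X+\kappa w\beta^2}{2(1+\kappa\sigma w)} .
\end{equation}
These Gaussians span a dense subspace. The identity and \eqref{gauss} extend to all $w$ by analyticity and continuity.

Let $\theta=\sqrt{(1-\kappa)/(1+\kappa)}$, and let $h_t=e^{-X^2/2+2tX-t^2}$ be the generating function of the Hermite functions. For $w=\sigma=1$, \eqref{gauss} gives $\Tc(1)h_t=\theta^{1/2}h_{\theta t}$. This is the second claim.
\end{proof}

In particular,
\begin{equation}\label{Eset}
\Ec=\{\varphi_0\otimes\Tc(1)\gamma:\ \|\gamma\|\le1\}.
\end{equation}
From now on we use the following functions of $\zeta\in\Dd$:
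\[
z=\frac{2\zeta}{1+\zeta^2},\qquad w=\frac{1-\zeta^2}{1+\zeta^2}=\sqrt{1-z^2},\qquad
J=\Big(\frac12\frac{dz}{d\zeta}\Big)^{1/2}=\frac{\sqrt{1-\zeta^2}}{1+\zeta^2}=\sqrt{\frac{w(1+w)}2}.
\]
The map $z$ is conformal onto $\C\setminus\{t\in\R:|t|\ge1\}$, and $\Re w\ge|\Im z|$. The map $w$ is a double cover of the right half-plane, branched at $w(0)=1$. At $\zeta=e^{i\theta}$ we have $z=1/\cos\theta$ and $w=-i\tan\theta$.

\begin{lemma}\label{lcm}
Suppose that $\Phi=\Ac(w)\Phi_1=\Bc(w)\Phi_2$ with $\Phi_1,\Phi_2\in H^2$. Then $\Phi=\Tc(w)\Phi_0$ with $\Phi_0\in H^2$. In particular, $\Phi(0)=\Tc(1)\gamma$ with $\|\gamma\|\le\|\Phi\|_{H^2}$.
\end{lemma}

\begin{proof}
On $\T$ all the operators are unitary, and we set
\[
\Phi_0=\Tc^{-1}\Phi=\Bc^{-1}\Dc^{-1}\Phi_1=\Ac^{-1}\Dc\Phi_2 .
\]
For every $\alpha$ we have, almost everywhere on $\T$,
\[
\int\Phi_0\,\varphi_\alpha\,dX=\int(\Dc^{-1}\Phi_1)\,e^{wD\cdot\kappa D/2}\varphi_\alpha\,dX=\int(\Dc\Phi_2)\,e^{X\cdot\kappa X/(2w)}\varphi_\alpha\,dX .
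\]
Choose $1<r<1/\max_j\kappa_j$. Both $\varphi_\alpha$ and its Fourier transform are polynomials times $e^{-|X|^2/2}$. Hence the second integral is holomorphic on $\{\zeta\in\Dd:|w|<r\}$, where it is bounded by $C\|\Phi_1(\zeta)\|$. Likewise the third is holomorphic on $\{|w|>1/r\}$ and bounded there by $C\|\Phi_2(\zeta)\|$.

These two sets cover $\Dd$. Their intersection is connected, being the preimage of a half-annulus that contains the branch value. It is bordered by arcs of $\T$ on which the two functions have the same nontangential limits almost everywhere. By Privalov's uniqueness theorem they coincide on the intersection.

Together they form a holomorphic function on $\Dd$ bounded by $C(\|\Phi_1(\zeta)\|+\|\Phi_2(\zeta)\|)$, hence in the scalar Hardy space. As $\alpha$ is arbitrary, $\Phi_0\in H^2$. Take $\gamma=\Phi_0(0)$.
\end{proof}

\section{Functions with small leakage}

\begin{lemma}\label{hardy}
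For $f\in L^2(\R;\Hc)$ with spectrum in $[-c,c]$, set $U_cf=Je^{-cw}f(z)$.
\begin{enumerate}[label=\emph{\alph*)}]
\item We have $U_cf\in H^2$ and $\|U_cf\|_{H^2}^2=\frac1{2\pi}\int_{|t|>1}\|f(t)\|^2dt$.
\item If $U_cf_c\rightharpoonup\Phi$ along a sequence $c\to\infty$, then $\|\Phi\|^2\le\frac12\liminf\|U_cf_c\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Re w\ge|\Im z|$, the function $e^{-cw}f(z)$ is bounded. The factor $J$ is in the Smirnov class. The boundary norm has the stated value because $z$ covers $\{|t|>1\}$ twice. Smirnov's theorem, applied to each coordinate in $\Hc$, gives a).

The boundary function $U_cf_c$ is fixed by the unitary operator
\[
(V_c\Phi)(\zeta)=\frac{J(\zeta)}{J(\bar\zeta)}\,e^{-2cw(\zeta)}\Phi(\bar\zeta)
\]
of $L^2(\T;\Hc)$. Thus $(U_cf_c,\Phi)=\big(U_cf_c,\frac12(\Phi+V_c\Phi)\big)$. The Riemann--Lebesgue lemma in the variable $\tan\theta$ gives $(V_c\Phi,\Phi)\to0$, so that $\|\frac12(\Phi+V_c\Phi)\|^2\to\frac12\|\Phi\|^2$. The Cauchy--Schwarz inequality gives b).
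\end{proof}

\begin{proposition}\label{upper}
Under Assumption A, every sequence $g_R\in\Ec_R$ with $R\to\infty$ has a subsequence converging in $L^2$ to an element of $\Ec$.
\end{proposition}

\begin{proof}
Both domains lie in $\{|x_1|<1\}$. Hence $f_R(t)=g_R(Rt,\cdot)$ has spectrum in $[-c,c]$, and $\int_{|t|>1}\|f_R\|^2\le\eps_R/R$. Set
\[
\Phi_R=\pi^{1/4}e^{c}\,U_cf_R .
\]
By Lemma \ref{hardy}, $\|\Phi_R\|^2\le2$, and along a subsequence $\Phi_R\rightharpoonup\Phi$ with $\|\Phi\|\le1$.

\emph{Step 1: the variable $x_1$.} For $|x_1|<R$, let $\zeta\in(-1,1)$ be given by $z(\zeta)=x_1/R$. Then
\[
g_R(x_1,\cdot)=\pi^{-1/4}e^{c(w-1)}J^{-1}\Phi_R(\zeta).
\]
Since $\|\Phi_R(\zeta)\|^2\le2/(1-\zeta^2)$, this gives $\|g_R(x_1,\cdot)\|\le2e^{-x_1^2/2}/w$. For fixed $x_1$, it also gives $g_R(x_1,\cdot)-\varphi_0(x_1)\Phi_R(0)\to0$, and dominated convergence applies on $|x_1|\le R/2$.

The mass of $g_R$ is $O(R^4e^{-R^2/4})$ on $R/2\le|x_1|\le R-R^{-2}$, and at most $\eps_R$ on $|x_1|\ge R$. On the two remaining strips it is at most $\|g_R\|^2/R$, because band limitation gives $\|g_R(x_1,\cdot)\|^2\le\frac R\pi\|g_R\|^2$. Thus $\|g_R\|$ is bounded and
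\begin{equation}\label{profile}
\|g_R-\varphi_0\otimes\Phi_R(0)\|\to0 .
\end{equation}

\emph{Step 2: shorter chords.} Let $t>0$, let $V\subset\R^{d-1}$ be measurable and set $\ell=\sqrt{1-t/c}$. Call $(t,V)$ \emph{admissible} if, for large $R$, neither domain contains a point $(x_1,X/R)$ with $X\in V$ and $|x_1|\ge\ell$. We claim that in this case
\begin{gather}
e^{t/(2w)}\one_V(X)\Phi\in H^2,\qquad e^{tw/2}\one_V(D)\Phi\in H^2,\label{div}\\
\|\one_V(X)\Phi_R(0)\|+\|\one_V(D)\Phi_R(0)\|\le4e^{-t/2}\quad\text{for large }R.\label{tight}
\end{gather}

The function $\one_V(D)f_R$ has spectrum in $[-c\ell,c\ell]$, and $c\ell\le c-t/2$. By Lemma \ref{hardy} with $c-t/2$ in place of $c$, the function $e^{tw/2}\one_V(D)\Phi_R$ lies in $H^2$ and has norm at most $\sqrt2$. This proves the statements involving $D$.

Next, $\tilde f_R(s)=\one_V(X)f_R(\ell s)$ has spectrum in $[-c\ell,c\ell]$, and $\int_{|s|>1}\|\tilde f_R\|^2\le\eps_R/(R\ell)$. So $\tilde\Phi_R=\pi^{1/4}e^cU_{c\ell}\tilde f_R$ satisfies $\|\tilde\Phi_R\|^2\le2/\ell$. Given $\zeta\in\Dd$, define $\zeta_R\to\zeta$ by $\ell z(\zeta_R)=z(\zeta)$. With $w=w(\zeta)$,
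\[
\tilde\Phi_R(\zeta_R)=\frac{J(\zeta_R)}{J(\zeta)}\,e^{c\left(w-\sqrt{w^2-t/c}\right)}\,\one_V(X)\Phi_R(\zeta).
\]
The exponent tends to $t/(2w)$, so every weak limit point of $\tilde\Phi_R$ equals $e^{t/(2w)}\one_V(X)\Phi$. At $\zeta=0$ the exponent is at least $t/2$. The claim follows.

\emph{Step 3: conclusion.} By point b) of Assumption A, the pair $(t,\{\delta_0|X|^2\ge t\})$ is admissible. By \eqref{tight}, the bounded sequence $\Phi_R(0)$ is then tight both in space and in frequency, hence relatively compact in $\Hc$. Therefore $\Phi_R(0)\to\Phi(0)$ in norm.

By point a), $(t,V)$ is admissible for every compact $V\subset\{X\cdot\kappa X>t\}$. Approximate $X\cdot\kappa X$ from below, almost everywhere, by step functions on disjoint compact sets, and sum the corresponding functions in \eqref{div}. The multipliers have modulus at most one on $\T$, and $H^2$ is closed. By dominated convergence, $\Ac(w)^{-1}\Phi$ and $\Bc(w)^{-1}\Phi$ belong to $H^2$.

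Lemma \ref{lcm} gives $\Phi(0)=\Tc(1)\gamma$ with $\|\gamma\|\le1$. We conclude by \eqref{profile} and \eqref{Eset}.
\end{proof}

\section{Band-limited quasi-modes}

For the converse we need functions adapted to the osculating quadratic domains. These are in general not contained in $\Omega_S$ and $\Omega_F$, and a cutoff would create errors far larger than $\eps_R$. We therefore build the localization into the phase of an entire function.

\begin{proposition}\label{lower}
Under Assumption A, $\operatorname{dist}(g,\Ec_R)\to0$ for every $g\in\Ec$.
\end{proposition}

\begin{proof}
\emph{Step 1: the parameters.} Choose a symmetric matrix $q$ with $a_0<q<b_0^{-1}$. Let $k=\kappa+\delta I$, with $\delta>0$ so small that $k<q<k^{-1}$. Denote by $\Tc_k$ the operator of Lemma \ref{split} with $k$ in place of $\kappa$. We have $\Tc_k(1)\to\Tc(1)$ strongly as $\delta\to0$. It thus suffices to approximate $\varphi_0\otimes\Tc_k(1)\gamma$ for $\gamma$ in a dense subset of the open unit ball of $\Hc$.

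The points of $E(k)\setminus\Omega_S$ lie outside $E(a_0)$ and away from the poles, so $|x'|$ is bounded below on this set. The same holds for $\Omega_F$ and $b_0$. Since $q>a_0$ and $q^{-1}>b_0$, there is $\tau\in(0,1)$ such that
\begin{equation}\label{tau}
\begin{aligned}
x_1^2+x'\cdot qx'&\ge1+3\tau&&\text{on }E(k)\setminus\Omega_S,\\
\xi_1^2+\xi'\cdot q^{-1}\xi'&\ge1+3\tau&&\text{on }E(k)\setminus\Omega_F .
\end{aligned}
\end{equation}
For $0<\eta<\tau/2$, set
\[
\eta_1=1-\eta,\qquad\eta_2=\eta,\qquad q_1=q,\qquad q_2=q+\eta^{-1}(k^{-1}-q).
\]
Then $q_j>k$ and $\eta_1q_1+\eta_2q_2=k^{-1}$. Let $\Sigma$ be the convex body with support function
\[
H(y)=\sum_{j=1}^2\eta_j\sqrt{y_1^2+y'\cdot q_jy'} .
\]
By concavity of the square root, $\Sigma\subset\overline{E(k)}$. Moreover $\Sigma$ lies within $O(\sqrt\eta)$ of $E(q^{-1})$. By \eqref{tau} we can fix $\eta$ so that $\Sigma\subset\Omega_F$ up to a null set.

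\emph{Step 2: the amplitude.} We take $\gamma=P(X)e^{-X\cdot k^{-1}X/(2\tau)}$ with $\|\gamma\|<1$, where $P$ is a polynomial of some degree $n_0$. These functions are dense in the unit ball. Differentiating \eqref{gauss} in $\beta$, with $\sigma=(\tau k_j)^{-1}$ in the $j$-th variable, we find
\[
\Tc_k(w)\gamma=(\tau+w)^{-\frac{d-1}2}\,\tilde P\Big(\frac1{\tau+w},X\Big)e^{-X\cdot m(w)X/2},\qquad
m(w)=\frac kw+\frac{k^{-1}-k}{\tau+w},
\]
where $\tilde P$ is a polynomial of degree at most $n_0$ in $X$. Let $N_0=n_0+d+1$. For a polynomial $\varpi$, put
\[
\rho(w)=\rho_0(w)\,\varpi\Big(\frac1{\tau+w}\Big),\qquad\rho_0(w)=J\,(\tau+w)^{\frac{d-1}2-N_0}.
\]
We can choose $\varpi$ so that $|\rho|\le1$ for $\Re w\ge0$, with $\rho(1)$ as close to $1$ as we wish. Indeed, $\chi_s(w)=\frac w{w+s}(1+sw)^{-N_0}$ has modulus at most one, and $\chi_s(1)\to1$ as $s\downarrow0$. The variable $1/(\tau+w)$ ranges over a disc, on which $\chi_s/\rho_0$ is holomorphic and continuous up to the boundary. It is thus a uniform limit of polynomials. Since $\rho_0$ is bounded, a slight rescaling of these polynomials gives $\varpi$.

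Now define
\begin{equation}\label{Y}
Y(w)=J^{-1}\rho(w)\,\Tc_k(w)\gamma=\frac{p(w,X)}{(\tau+w)^N}\,e^{-X\cdot m(w)X/2}.
\end{equation}
Here $N\ge N_0$ is an integer, and $p$ is a polynomial of degree at most $N-N_0$ in $w$ and $n_0$ in $X$. We have $\|JY\|_{H^2}\le\|\gamma\|<1$ and $Y(1)=\rho(1)\Tc_k(1)\gamma$. It remains to find $g_R\in\Ec_R$, for large $R$, tending to $\varphi_0\otimes Y(1)$.

\emph{Step 3: an entire function.} For $x\in\C^d$, let
\begin{gather*}
v^2=1-x_1^2-x'\cdot kx',\\
r_j^2=(\tau+v)^2-x'\cdot(q_j-k)x'=\tau^2+2\tau v+1-x_1^2-x'\cdot q_jx',
\end{gather*}
with $\Re r_j\ge0$. Summing over the two roots $v$, we set
\begin{equation}\label{f}
f(x)=e^{-c(1+\tau)}\sum_{v}p(v,Rx')\Big(\frac{2\sinh(c\eta_1r_1/N)}{r_1}\Big)^N\,2\cosh(c\eta_2r_2).
\end{equation}
Each term is even in $r_1$ and in $r_2$, and the sum is even in $v$. Hence $f$ is entire. Each term is bounded by
\begin{equation}\label{term}
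Ce^{-c}\,|p(v,Rx')|\min(c,|r_1|^{-1})^N\,e^{c(\eta_1\Re r_1+\eta_2\Re r_2-\tau)} .
\end{equation}
We estimate $f$ in three real regions, writing $X=Rx'$.

(i) \emph{In $E(k)$.} Here $v$ is real and $\Re r_j\le\tau+|v|$. If $\Re r_1\ge\tau/2$, the minimum in \eqref{term} is bounded. Otherwise we gain a factor $e^{-c\eta_1\tau/2}$, which absorbs $c^N$. Thus
\[
|f(x)|\le C(1+|X|)^{n_0}e^{c(|v|-1)}\le C(1+|X|)^{n_0}e^{-c|x|^2/C}.
\]

(ii) \emph{In $E(k)\setminus\Omega_S$.} By \eqref{tau} we have $r_1^2\le0$, while $\Re r_2\le2$. Hence $e^c|f|\le Cc^{N+n_0}e^{-c(\tau-2\eta)}$, which is exponentially small.

(iii) \emph{Outside $E(k)$.} Here $v=i\omega$ with $\omega$ real, and $1+|\omega|\le C|x|$. Put $\varrho_j=\Re r_j$. Separating real and imaginary parts in the definition of $r_j^2$ gives
\[
(\tau^2-\varrho_j^2)(\varrho_j^2+\omega^2)=\varrho_j^2\;x'\cdot(q_j-k)x' .
\]
So $\varrho_j\le\tau$. Note also that $|r_1|^2\ge x_1^2+x'\cdot qx'-2$. If $\varrho_1\ge\tau/2$, we deduce that $|r_1|\ge|x|/C$ and $\tau-\varrho_1\ge|x'|^2/(C|x|^2)$. If $\varrho_1<\tau/2$, we use $\min(c,|r_1|^{-1})\le Cc/|x|$ and absorb $c^N$ by half of the exponential gain. In both cases
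\[
e^c|f(x)|\le C|x|^{-N_0}(1+|X|)^{n_0}e^{-|X|^2/(C|x|^2)}\le\frac{C}{(1+|x_1|)(1+|X|)^{d}} .
\]
For the last inequality we bounded the exponential by $C\big(|x|/(1+|X|)\big)^{n_0+d}$.

\emph{Step 4: the spectrum.} Fix $R$. By Step 3, $f$ is bounded and square integrable on $\R^d$. For $Q>0$ and $x\in\C^d$ with $y=\Im x$, one has $|\Re\sqrt{-x\cdot Qx}|\le\sqrt{y\cdot Qy}$. Since $s\mapsto|\Re\sqrt s|$ is H\"older continuous of exponent $1/2$ on $\C$, we obtain
\[
\log|f(x)|\le cH(y)+O(1+|x|^{1/2}).
\]
Apply the Phragm\'en--Lindel\"of principle in the half-plane $\{\Re x+sy:\Im s\ge0\}$. It improves this bound to $|f(x)|\le e^{cH(y)}\sup_{\R^d}|f|$. By the Paley--Wiener theorem, $f$ has spectrum in $c\Sigma$. Hence
\[
g_R(x)=\pi^{-1/4}f(x/R)
\]
satisfies $\Mc_Fg_R=g_R$.

\emph{Step 5: the limit and the leakage.} Fix $X$ and let $x'=X/R$. Let $w^2=1-x_1^2$, with $\Re w\ge0$ and $w$ bounded away from $0$ and $\infty$. For the root $v$ close to $w$,
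\[
v=w-\frac{X\cdot kX}{2cw}+O(c^{-2}),\qquad
r_j=\tau+v-\frac{X\cdot(q_j-k)X}{2c(\tau+w)}+O(c^{-2}).
\]
By \eqref{Y}, the corresponding term of \eqref{f} is $e^{c(w-1)}\big(Y(w)(X)+o(1)\big)$.

When $x_1=O(1/R)$, the other root is close to $-1$ and its term is exponentially small by \eqref{term}. With the bounds (i) and (iii), dominated convergence gives $g_R\to\varphi_0\otimes Y(1)$ in $L^2$.

When $|x_1|>1$, both roots contribute. Put $w=i\sqrt{x_1^2-1}$. By (iii) and dominated convergence,
\[
e^c\,(\one_{\R^d\setminus E(k)}f)(x_1,X/R)-\one_{|x_1|>1}\big(e^{cw}Y(w)+e^{-cw}Y(-w)\big)\longrightarrow0
\]
in $L^2(dx_1\,dX)$. By the Riemann--Lebesgue lemma, the squared norm of the second function tends to
\[
\int_{|x_1|>1}\big(\|Y(w)\|^2+\|Y(-w)\|^2\big)\,dx_1=4\pi\|JY\|_{H^2}^2 .
\]
Region (ii) is negligible, and therefore
\[
\int_{\R^d\setminus R\Omega_S}|g_R|^2\le\pi^{-1/2}Re^{-2c}\big(4\pi\|JY\|_{H^2}^2+o(1)\big)=\eps_R\big(\|JY\|_{H^2}^2+o(1)\big).
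\]
Since $\|JY\|_{H^2}<1$, we have $g_R\in\Ec_R$ for large $R$.
\end{proof}

\section{The varying masks algorithm}\label{s6}

We consider the algorithm of \cite{FLH} for the continuous operator, with both domains shrunk by the same factor. To approximate $\psi_1(R),\dots,\psi_M(R)$, it selects stopping scales $R_1\le\dots\le R_M\le R$. Its $n$-th output $u_n$ is a unit vector maximizing $(\Kc_{R_n}u,u)$ among those orthogonal to $u_1,\dots,u_{n-1}$.

\begin{theorem}\label{algo}
Suppose that Assumption A holds and that $\nu_1>\dots>\nu_{M+1}$. For every $\delta>0$ there is $R_*$ such that, whenever $R_*\le R_1\le\dots\le R_M\le R$, the eigenvalues $\lambda_1(R),\dots,\lambda_M(R)$ are simple and
\[
\min_{|\beta|=1}\|u_n-\beta\psi_n(R)\|\le\delta,\qquad n=1,\dots,M .
\]
\end{theorem}

\begin{proof}
Let $\Psi^{(n)}$ be the function $\Psi_\alpha$ with eigenvalue $\nu_n$. By Theorem \ref{main}, the eigenvalues are eventually simple and $\psi_n(R)\to\Psi^{(n)}$ up to a phase. We show by induction that $u_n$ does the same, along any choice of scales with $R_1\to\infty$.

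Put $G=\eps_{R_n}(1-\Kc_{R_n})^{-1}$. The span of $\psi_1(R_n),\dots,\psi_n(R_n)$ contains a unit vector orthogonal to $u_1,\dots,u_{n-1}$. Hence
\[
\|G^{-1/2}u_n\|^2\le\frac{1-\lambda_n(R_n)}{\eps_{R_n}}\longrightarrow\frac1{\nu_n}.
\]
Since $G^{1/2}$ tends in norm to the compact operator $\Gc^{1/2}$, the vectors $u_n$ are relatively compact. Any limit point is a unit vector $u=\sum_\alpha c_\alpha\Psi_\alpha$ with $\sum_\alpha|c_\alpha|^2/\mu_\alpha\le1/\nu_n$. By induction it is orthogonal to $\Psi^{(1)},\dots,\Psi^{(n-1)}$. As $\nu_{n+1}<\nu_n$, it is a multiple of $\Psi^{(n)}$.
\end{proof}

The condition on the $\nu_n$ always holds for $d=2$. In any dimension it holds when the numbers $\operatorname{artanh}\kappa_j$ are rationally independent. The point of the theorem is that $R_*$ does not depend on the target size $R$.

The algorithm was motivated in \cite[Assumption 1]{FLH} by the hypothesis that eigenvalues remain distinct as the masks vary. Theorem \ref{algo} gives this for the first $M$ eigenvalues and large masks. Over all scales it fails, even for the generic domains of Corollary \ref{ball}.

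\begin{proposition}\label{cross}
Suppose that Assumption A holds and that both domains are centrally symmetric. Then for some $R>0$, the second even eigenvalue of $\Kc_R$ equals its $d$-th odd eigenvalue.
\end{proposition}

\begin{proof}
Call these eigenvalues $\lambda_2^+$ and $\lambda_d^-$. Up to the factor $(c/2\pi)^d$, the even and odd eigenvalues are the squared singular values of the kernels $\cos(c\,x\cdot\xi)$ and $\sin(c\,x\cdot\xi)$ on $\Omega_S\times\Omega_F$. They are therefore continuous in $R$.

As $c\to0$, these kernels are $1+O(c^2)$ and $c\,x\cdot\xi+O(c^3)$, with leading terms of rank $1$ and $d$. Hence $\lambda_2^+<\lambda_d^-$ for small $R$.

The function $\Psi_\alpha$ has the parity of $|\alpha|$, and only $d-1$ indices satisfy $|\alpha|=1$. Moreover $\max_{|\alpha|=2}\mu_\alpha>\max_{|\alpha|\ge3}\mu_\alpha$. Theorem \ref{main}, restricted to each parity, gives $\lambda_2^+>\lambda_d^-$ for large $R$.
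\end{proof}

\section{Two counterexamples}

\subsection{Flat boundary}
Without curvature, the vectors computed at bounded scales can become orthogonal to the true eigenfunctions.

\begin{proposition}
Let $\Omega_F$ be the unit ball and $\Omega_S=(-1,1)\times(-L,L)^{d-1}$ with $L>1$. For each fixed $n$, $1-\lambda_n(R)\sim\eps_R$ and $\psi_n(R)\rightharpoonup0$ in $L^2$.
\end{proposition}

\begin{proof}
For small $\delta$, the pair $(\Omega_S\cap E(\delta I),\Omega_F)$ satisfies Assumption A with $\kappa_j=\sqrt\delta$. Eigenvalues increase with the domain, so letting $\delta\to0$ gives $\limsup(1-\lambda_n)/\eps_R\le1$.

The unit vector $g=\lambda_n^{-1/2}\Mc_F\psi_n$ has mass $1-\lambda_n$ outside $R\Omega_S$, and $g-\psi_n\to0$. Take its Fourier transform in $x'$. For fixed $\xi'$, the resulting function of $x_1$ has spectrum in $\{\xi_1^2\le R^2-|\xi'|^2\}$. Let $m_t$ be the mass carried by $|\xi'|>t$. The one-dimensional formula \eqref{fuchs} gives, for each $t>0$,
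\[
1-\lambda_n\ge(1+o(1))\,\eps_R\,\big(1-m_t+e^{t^2}m_t\big).
\]
Hence $1-\lambda_n\sim\eps_R$ and $m_t\to0$ for every $t>0$. The latter implies $g\rightharpoonup0$.
\end{proof}

\subsection{Nearly polar domains}
Point c) of Assumption A cannot be replaced by its local consequence $\kappa_j<1$.

\begin{proposition}
Let $\Omega_S$ be a centrally symmetric convex body which is not an ellipsoid, with $C^2$ boundary of positive curvature, tangent to $\{x_1=\pm1\}$ at the poles. Let $\Omega_F$ be the image of the polar body $\Omega_S^\circ$ under $\xi\mapsto(\xi_1,(1+\delta)\xi')$. Then a) and b) hold with $\kappa_j=(1+\delta)^{-1}$, but $(1-\lambda_1)/\eps_R\to\infty$ if $\delta>0$ is small.
\end{proposition}

\begin{proof}
The polar body has curvature $a^{-1}$ at the poles, which gives the first claim. Since $\Omega_F\subset(1+2\delta)\Omega_S^\circ$, it suffices to prove that $\limsup c^{-1}|\log(1-\lambda_1)|<2$ for the pair $(\Omega_S,\Omega_S^\circ)$.

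Suppose not. Along a sequence $c\to\infty$ there are unit vectors $f_c$ with spectrum in $c\,\overline{\Omega_S^\circ}$ and norm at most $e^{-c+o(c)}$ outside $\Omega_S$. Choose $x_c\in\Omega_S$ such that $B(x_c,1/c)$ carries mass at least $c^{-d}/C$. Let $|\cdot|_S$ be the norm with unit ball $\Omega_S$. The functions
\[
u_c(x)=c^{-1}\log\|f_c(\cdot+x)\|_{L^2(B(0,1/c))},\qquad x\in\C^d,
\]
are plurisubharmonic. They satisfy $u_c\le|\Im x|_S$ and $u_c(x_c)\to0$, and $u_c\le-1+o(1)$ at real points with $|x|_S\ge1+o(1)$. The maximum principle in the slit plane gives
\begin{equation}\label{line}
u_c(\zeta e)\le h(\zeta)+o(1),\qquad h(\zeta)=\Re\sqrt{1-\zeta^2}-1,
\end{equation}
uniformly for $|\zeta|\le1$ and real $e$ with $|e|_S=1$. Hence $x_c\to0$. After translating $u_c$ by $x_c$, the same bounds hold and $u_c(0)\to0$. The sub-mean inequality then shows that $u_c(\zeta e)\to h(\zeta)$ in $L^1(\Dd)$.

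The average $\bar u_c(x)$ of $u_c(e^{i\theta}x)$ over $\theta$ is plurisubharmonic, and is at most $o(1)$ on $\T\cdot\Omega_S$ by \eqref{line}. For $x$ in a small ball $B\subset\C^d$ centered at $0$, the analytic disc $\zeta\mapsto x+\zeta^2\bar x$ has its boundary in $\T\cdot\Omega_S$. So $\bar u_c\le o(1)$ on $B$.

By \cite[Theorem 4.1.9]{Hor}, a subsequence of $u_c$ converges in $L^1_{\rm loc}$ to a plurisubharmonic $u\ge\limsup u_c$. We have $u(0)\ge0$, while the mean of $u$ on $B$ is at most $0$. Thus $u$ is harmonic, hence pluriharmonic, in $B$, and $u(0)=0$. Near $\zeta=0$, the harmonic function $u(\zeta e)-h(\zeta)$ is nonnegative and vanishes at $0$, so it is zero. Therefore $|x|_S^2=1-(1+u(x))^2$ is smooth near $0\in\R^d$. Being homogeneous of degree two, it is a quadratic form, a contradiction.
\end{proof}

\section{Perspectives and open questions}

Under Assumption A, the leading eigenpairs depend asymptotically only on the osculating quadratic domains at the ends of one diameter, and are given by a problem with Gaussian masks. This explains why they stabilize when both masks are dilated together.

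Our argument uses compactness. It gives no rate of convergence and treats a fixed index $n$, so the scale $R_*$ of Theorem \ref{algo} is not explicit. We have not analyzed the discretization or the stopping test of \cite{FLH}.

Several geometries remain open. Different curvatures at the two poles lead to four singular inner factors with independent weights, and require new quasi-modes. Domains with several shortest diameters, such as a square paired with a disc, are not covered. Neither are domains whose inscribed ball has no antipodal contact points. Finally, we do not know the weakest global condition that can replace point c) of Assumption A.

\end{document}
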